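# Regularity of optimal transport with source terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a regularity theory for optimal transport with an additive source on a convex domain. We treat the $L^2(L^2)$ penalty and the $L^2$–Huber penalty of Maas, Rumpf and Simon. If both end densities are bounded, the transport rays of length at least $\varepsilon>0$ lie on two Lipschitz graphs. In the $L^2(L^2)$ model, a bounded initial density with a mass surplus above an explicit threshold has a globally Lipschitz transport map, even if the target is singular. For bounded densities that are smooth on open sets of full mass, the map is a smooth diffeomorphism between open sets carrying all mass that moves from one end point to the other. A moving ray between two regions of smooth positive density is regular if and only if the geodesic has no vacuum near it. In dimension $d\ge2$, vacuum and discontinuous maps occur even for smooth densities arbitrarily close to $1$.

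## 1 Transport maps in the presence of sources

Optimal transport is useful in image warping because it matches two images by a map. For the quadratic cost, this map is the gradient of a convex function [3]. It is smooth when the densities are smooth, bounded and bounded away from zero, and the target is convex [5]. Without convexity it can be discontinuous, but it remains smooth outside a closed null set [10, 11, 14].

To compare images of different mass, one adds a source to the dynamic formulation of Benamou and Brenier [2]. Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $\ell$. We write $\mathscr L$ for Lebesgue measure. A *path* between finite nonnegative measures $\mu_A$ and $\mu_B$ is a weak solution, in the sense of [18, Definition 2.1], of
$$\partial_t\mu+\operatorname{div}(v\mu)=\zeta,\qquad \mu_0=\mu_A,\quad\mu_1=\mu_B,$$
with no flux through $\partial D$. Its energy is
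$$\mathcal E_\delta=\int|v|^2\,d\mu+\frac1\delta\int_0^1\mathcal R[\zeta_t]^2\,dt .$$
Decompose $\zeta_t=z\mathscr L+\zeta_t^\perp$. We consider the two models compared numerically in [18].

- In the $L^2(L^2)$ model of [17], $\mathcal R=\|z\|_{L^2(D)}$ if $\zeta_t^\perp=0$, and $\mathcal R=\infty$ otherwise.
- In the $L^2(H)$ model of [18], $\mathcal R=\int_D r_\beta(z)\,dx+|\zeta_t^\perp|(D)$. Here $\beta>0$ and $r_\beta(z)=\max_{|p|\le1}(pz-\beta p^2/2)$ is the Huber function.

A *geodesic* is a minimizer of finite energy. The papers [17, 18] establish existence of geodesics. We ask how regular the resulting correspondence between the two images is.

Part of the mass of a geodesic survives from time $0$ to time $1$. Formally, it is moved by a map $T=\mathrm{id}+\nabla f$, and the end densities $\theta_A,\theta_B$ satisfy
$$\theta_B(x+\nabla f)\det(I+D^2f)=\theta_A+\int_0^1a(t)\Big(f+\frac t2|\nabla f|^2\Big)\det(I+tD^2f)\,dt \tag{1.1}$$
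with a positive weight $a$. Lee, Lai, Li and Osher [15] derived this equation formally for the $L^2(L^2)$ model, where $a=\delta$. The analogue for spatially constant sources goes back to [13]. Zhao and Jiang [22] recently studied that analogue in classes of maps with prescribed distortion or bi-Lipschitz bounds.

For entropy-transport problems, including the Hellinger–Kantorovich distance, regularity can be reduced to the balanced theory [12]. There the transported marginals differ from the given ones by functions of the potentials. Here the mass lost along a ray depends on $D^2f$ and on the lifetime of the ray. Moreover, (1.1) need not hold everywhere, and its source term can change sign. We are not aware of an earlier regularity theorem for the minimizers of either model.

We prove four results. Unless stated otherwise, they hold in both models.

1. **Lipschitz estimates (Theorem 3.2).** If $\theta_A$ is bounded and $\mu_B$ is arbitrary, the map is Lipschitz on $\{f\le-\varepsilon\}$ for every $\varepsilon>0$. If both densities are bounded, the rays of length at least $\varepsilon$ lie on two Lipschitz graphs. In the $L^2(L^2)$ model, bounded $\theta_A$ and $\mu_A(D)-\mu_B(D)>\delta\ell^2|D|/2$ give an explicit global Lipschitz bound. No continuity, lower bound or convexity of the supports is needed.
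2. **Partial smoothness (Theorem 4.6).** Suppose the densities are bounded, and smooth on open sets of full mass. Then almost all surviving mass that moves is carried by a smooth diffeomorphism between open sets, and (1.1) holds classically there.
3. **Characterization of singularities (Theorem 5.3).** For bounded densities, a moving ray between regions where they are smooth and positive is regular exactly when the density of the geodesic is bounded away from zero near the ray.
4. **Sharpness (Theorem 6.3).** For $d\ge2$ and all $\delta,\beta$, the map can jump across a piece of a hyperplane although $\theta_A=1$ and $\theta_B$ is smooth and uniformly as close to $1$ as we wish.

The first result has a simple mechanism. If the map tore a region in which mass is being absorbed, the sink would act on the whole opening gap, and a bounded density cannot supply that much mass. The third rests on the structure of (1.1). Written at the time when the source changes sign along the ray, the equation is a sum of a convex and a concave elliptic operator.

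The smoothness results are interior results about rays that run through the whole time interval. We make no smoothness claim for shorter rays, or for the sets on which the Huber model saturates and blends mass in place.

Section 2 decomposes geodesics into particles, and Section 3 proves the Lipschitz estimates. Sections 4 and 5 treat partial smoothness and the vacuum criterion. Section 6 contains the examples.

## 2 Potentials and particles

This section is preparatory. Duality with Hamilton–Jacobi subsolutions is a standard tool in dynamic transport [2, 8, 15]. We need a version with attained potentials that covers both models.

Fix $\mu_A\ne\mu_B$ and a geodesic between them. In the $L^2(L^2)$ model, set $\mathcal A=\mathcal E_\delta/2$, $a=\delta$ and $\lambda=\infty$, and choose
$$\Theta>\ell^2+\frac{2(\mu_A+\mu_B)(D)}{\delta|D|}.$$

In the $L^2(H)$ model, evaluate $\lambda(t)=\mathcal R[\zeta_t]/\delta$ on the given geodesic. With this $\lambda$ fixed, define for all paths
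$$\mathcal A=\frac12\int|v|^2d\mu+\int_0^1\lambda(t)\mathcal R[\zeta_t]\,dt .$$
The kinetic energy and $\mathcal R$ are convex in $(\mu,v\mu,\zeta)$. Taking small convex combinations with a competitor shows that the geodesic minimizes $\mathcal A$ among paths of finite energy.

In this model put $\Theta=\operatorname{ess\,inf}\lambda$. Blending $\mu_A$ into $\mu_B$ during the times $\{\lambda<\Theta+\varepsilon\}$ gives $0<\min\mathcal A\le\Theta|\mu_B-\mu_A|(D)$. Hence $\Theta>0$, and $a=\beta/\lambda$ is bounded and positive almost everywhere.

In both models, every bounded Borel function $\phi$ with $|\phi_t|\le\lambda(t)$ satisfies
$$\mathcal A\ge\frac12\int|v|^2d\mu+\int\phi\,d\zeta-\frac12\iint a\phi^2 . \tag{2.1}$$
Equality holds exactly when the positive and negative parts of $\zeta-a\phi\mathscr L$ are concentrated on $\{\phi=\lambda\}$ and $\{\phi=-\lambda\}$, respectively.

**Definition 2.1.** A pair of bounded functions $(f,g)$ on $D$ is *admissible* if $f$ is lower semicontinuous, $g$ is upper semicontinuous, and
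$$f\ge-\Theta,\qquad g\le\Theta,\qquad g(y)-f(x)\le\tfrac12|x-y|^2 .$$
Pairs $(x,y)$ with equality in the last condition are *rays*. They form a compact, cyclically monotone set $\Gamma$. We write $e_t(x,y)=(1-t)x+ty$, $K_A=\{f=-\Theta\}$ and $K_B=\{g=\Theta\}$. A ray is *free* if $x\notin K_A$ and $y\notin K_B$.

For an admissible pair and $\xi\in D$, set
$$U_t(\xi)=\min_{x\in D}\Big(f(x)+\frac{|x-\xi|^2}{2t}\Big),\qquad V_t(\xi)=\max_{y\in D}\Big(g(y)-\frac{|y-\xi|^2}{2(1-t)}\Big).$$
Then $V_t\le U_t$. For almost every $\xi$, the minimizer $X_t(\xi)$ and the maximizer $Y_t(\xi)$ are unique. Define
$$\sigma_t^-=a(t)(U_t)_-,\qquad\sigma_t^+=a(t)(V_t)_+,$$
$$S_A=\int_0^1(X_t)_\#(\sigma^-_t\mathscr L)\,dt,\qquad S_B=\int_0^1(Y_t)_\#(\sigma^+_t\mathscr L)\,dt .$$
Both $\sigma^\pm$ are bounded by $Z=\Theta\|a\|_\infty$.

Let $\phi_t=(V_t)_+-(U_t)_-$ for $0<t<1$, and let $\phi_0=f$ and $\phi_1=g$. Since $\phi_t$ is the median of $V_t$, $0$ and $U_t$,
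$$\phi_t(y)-\phi_s(x)\le\frac{|x-y|^2}{2(t-s)}\qquad(0\le s<t\le1). \tag{2.2}$$

We use three facts repeatedly.

*Non-branching.* If $x$ is a minimizer for $U_s(\xi)$ and $0<t<s$, then $x$ is the only minimizer for $U_t(x+\frac ts(\xi-x))$. This follows from strict convexity of the square. Along a ray, $U_t=V_t=f(x)+\frac t2|y-x|^2$.

*Time reversal.* The substitution $(f,g,\mu_A,\mu_B,a(t))\mapsto(-g,-f,\mu_B,\mu_A,a(1-t))$ exchanges sinks and sources.

*The area formula.* At almost every point, a convex function $W$ has a second-order expansion and its subdifferential has the corresponding first-order expansion. For a Borel set $E$ of such points, $|\nabla W(E)|\le\int_E\det D^2W$. The usual change of variables holds if $\nabla W$ is injective on $E$ (see [19]).

**Proposition 2.2.** There are an admissible pair with $|f|,|g|\le\Theta$ and nonnegative measures $\pi,\eta_A,\eta_B$ on $\Gamma,K_A,K_B$ such that the geodesic is a superposition of the following particles, all with constant velocity.

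- *Transported* particles follow rays and have distribution $\pi$.
- *Absorbed* particles, of mass $\sigma_t^-(\xi)\,d\xi\,dt$, travel from $(0,X_t(\xi))$ to $(t,\xi)$.
- *Generated* particles, of mass $\sigma_t^+(\xi)\,d\xi\,dt$, travel from $(t,\xi)$ to $(1,Y_t(\xi))$.
- *Blended* particles rest in $K_A$ from time $0$, or in $K_B$ until time $1$. Their distributions are $\eta_A$ and $\eta_B$.

In particular, if $\pi_A,\pi_B$ denote the marginals of $\pi$, then
$$\mu_A=\pi_A+S_A+\eta_A,\qquad\mu_B=\pi_B+S_B+\eta_B. \tag{2.3}$$
In the $L^2(L^2)$ model, $K_A=K_B=\emptyset$.

*Proof. Step 1: the dual problem.* We maximize
$$\mathcal J(f,g)=\int g\,d\mu_B-\int f\,d\mu_A-\frac12\iint a\big((U_t)_-^2+(V_t)_+^2\big)$$
over admissible pairs. Truncation to $[-\Theta,\Theta]$ preserves admissibility and does not decrease $\mathcal J$.

Along a subsequence of a truncated maximizing sequence $(f_n,g_n)$, the functions $U^n,V^n$ converge locally uniformly for $0<t<1$, with limits $\bar U\ge\bar V$. Set $f=\sup_t\bar U_t$ and $g=\inf_t\bar V_t$. Then $f\le\liminf f_n$ and $g\ge\limsup g_n$. Both limits satisfy (2.2), so $V_t\le\bar V_t\le\bar U_t\le U_t$. Taking $t=1/2$ shows that $(f,g)$ is admissible. By Fatou's lemma it is a maximizer.

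*Step 2: the balance equations.* The derivative of $\mathcal J$ in a continuous direction $(p,q)$ is
$$\int q\,d(\mu_B-S_B)-\int p\,d(\mu_A-S_A).$$
Suppose $q(y)<p(x)$ on $\Gamma$, $p>0$ on $K_A$, and $q<0$ on $K_B$. By compactness and semicontinuity, small positive steps in this direction are admissible, so the derivative is nonpositive. By the Hahn–Banach theorem, $(\mu_A-S_A,\mu_B-S_B)$ lies in the weak\*-closed convex cone of pairs $(\pi_A+\eta_A,\pi_B+\eta_B)$. Thus (2.3) holds for some $\pi,\eta_A,\eta_B$.

In the $L^2(L^2)$ model, $K_A\ne\emptyset$ would give $U_t\le\ell^2-\Theta$ for $t\ge1/2$, and hence $S_A(D)>\mu_A(D)$. So $K_A$ is empty, and likewise $K_B$.

*Step 3: the upper bound.* Build a path from the particles listed in the statement. Blend at a constant rate during the times $\{\lambda<\Theta+\varepsilon\}$. Let $n=\eta_A(D)+\eta_B(D)$. The first three kinds of particles give equality in (2.2), so
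$$\frac12\int|v|^2d\mu\le\int g\,d\mu_B-\int f\,d\mu_A-\Theta n-\iint a\phi^2 .$$
The source contributes at most $\frac12\iint a\phi^2+(\Theta+\varepsilon)n$ to $\mathcal A$. Therefore $\min\mathcal A\le\mathcal J(f,g)$.

*Step 4: the lower bound.* We use Smirnov's theorem [21, Theorem C]. A finite vector measure whose divergence is a finite measure splits into a divergence-free part and a superposition of rectifiable curves, without cancellation of mass or of end points.

Apply it to $(\mu,v\mu)$ for any path of finite energy. Testing with the function $t$ shows that the divergence-free part vanishes. The curves have tangent direction $(1,v)$, so they are graphs over time intervals. Their initial points have distribution $\delta_0\otimes\mu_A+\zeta^+$, and their final points have distribution $\delta_1\otimes\mu_B+\zeta^-$. Integrating (2.2) over the curves gives
$$\frac12\int|v|^2d\mu\ge\int g\,d\mu_B-\int f\,d\mu_A-\int\phi\,d\zeta .$$
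Together with (2.1), this yields $\mathcal A\ge\mathcal J(f,g)$.

For the geodesic, all these inequalities are equalities. Its curves therefore have constant velocity and give equality in (2.2). Moreover, $\zeta^\pm$ is the sum of $\sigma^\pm\mathscr L$ and a nonnegative measure on $\{\phi=\pm\Theta\}$.

Since $\phi$ is nondecreasing along each curve, no curve runs from $\zeta^+$ to $\zeta^-$. A curve ending at $(t,\xi)$ with $t<1$ thus starts at time $0$ from a minimizer for $U_t(\xi)$. If $U_t(\xi)=-\Theta$, it rests in $K_A$. Time reversal completes the classification, and (2.3) holds for the resulting measures. ∎

We fix these data in Sections 3–5. If $\mu_A$ is absolutely continuous, $\pi$ is induced by $T=\mathrm{id}+\nabla V_0$. We call $T$ the *transport map* of the geodesic.

## 3 Lipschitz estimates for bounded densities

A sink forces uniform convexity of the potential of the backward map.

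**Proposition 3.1.** Suppose $\mu_A\le\Lambda\mathscr L$. For $0<s\le1$, consider the convex function $W=\frac12|\xi|^2-sU_s$, and put $\xi_t=(1-\frac ts)\nabla W(\xi)+\frac ts\xi$. Then, for almost every $\xi\in D$,
$$D^2W(\xi)\ge\frac1\Lambda\left(\int_0^s\sigma_t^-(\xi_t)\,\frac ts\Big(1-\frac ts\Big)^{d-1}dt\right)I .$$

*Proof.* Every minimizer for $U_s(\xi)$ lies in $\partial W(\xi)$. Let $E$ be a compact set of points of twice differentiability, and write $H=D^2W$. For $0<t<s$, the map $\xi\mapsto\xi_t$ is injective, and $X_t(\xi_t)=\nabla W(\xi)$ by non-branching. The area formula and (2.3) give
$$\int_E\int_0^s\sigma^-_t(\xi_t)\det\Big(\big(1-\tfrac ts\big)H+\tfrac tsI\Big)\,dt\,d\xi\le S_A(\nabla W(E))\le\Lambda\int_E\det H .$$
The corresponding pointwise inequality holds almost everywhere. Where the integral in the statement is positive, it forces $H>0$. If $h$ is the least eigenvalue of $H$, the determinant on the left is at least $(1-\frac ts)^{d-1}\frac{t}{sh}\det H$. Dividing by $\det H$ proves the claim. ∎

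**Theorem 3.2 (Lipschitz estimates).** Let $\mu_A\le\Lambda\mathscr L$, and let $\mu_B$ be any finite nonnegative measure.

(i) For every $\varepsilon>0$ there is $C=C(\varepsilon,\Lambda,\ell,d,a)$ such that any two rays $(x,y)$ and $(x',y')$ with $f(x)\le-\varepsilon$ satisfy $|y-y'|\le C|x-x'|$.

(ii) If also $\mu_B\le\Lambda\mathscr L$, then $\Gamma\cap\{|x-y|\ge\varepsilon\}$ is the union of a Lipschitz graph over $x$ and a Lipschitz graph over $y$, for every $\varepsilon>0$. Every ray with $x\ne y$ is free.

(iii) In the $L^2(L^2)$ model, suppose $b=(\mu_A(D)-\mu_B(D))/|D|>\delta\ell^2/2$. Then $\pi_B=\mu_B$, and any two rays satisfy
$$|y-y'|\le\frac{d(d+1)\Lambda}{b}\Big(1-\frac{\delta\ell^2}{2b}\Big)^{-d-1}|x-x'| .$$

*Proof.* (i) Let $s=\min\{1,\varepsilon/(4\ell^2)\}$. If $|x-x'|>s\ell$, then $|y-y'|\le|x-x'|/s$.

Otherwise, $\xi=e_s(x,y)$ and $\xi'=e_s(x',y')$ lie in the convex set $D\cap\bar B_{2s\ell}(x)$. On this set $U_s\le-\varepsilon/2$, and $U_t$ is nondecreasing along minimizing segments. By Proposition 3.1, $W$ is $\kappa$-convex there, with
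$$\kappa=\frac{\varepsilon}{2\Lambda}\int_0^sa(t)\,\frac ts\Big(1-\frac ts\Big)^{d-1}dt>0 .$$
Since $x\in\partial W(\xi)$ and $x'\in\partial W(\xi')$, we obtain $\kappa|\xi-\xi'|\le|x-x'|$. Thus $C=(1+1/\kappa)/s$ works.

(ii) A ray of length at least $\varepsilon$ has $f(x)\le-\varepsilon^2/4$ or $g(y)\ge\varepsilon^2/4$. Apply (i) and its time reversal.

The proof of (i) uses of $(x',y')$ only that $x'$ is a minimizer for $U_1(y')$. If $x\in K_A$, we may take $x'=y'=x$, and conclude that $y=x$. The case $y\in K_B$ is symmetric.

(iii) By (2.3), $b|D|\le S_A(D)\le\delta(\min f)_-|D|$. Hence $\min f\le-b/\delta$. It follows that $g<0$, so $S_B=0$. It also follows that $\sigma_t^-\ge(b-\delta\ell^2/(2t))_+$ on $D$. Apply Proposition 3.1 with $s=1$, and use
$$\int_0^1\Big(bt-\frac{\delta\ell^2}2\Big)_+(1-t)^{d-1}dt=\frac b{d(d+1)}\Big(1-\frac{\delta\ell^2}{2b}\Big)^{d+1}.\qquad∎$$

Part (iii) includes targets supported on points or lines. By contrast, the classical map from the uniform measure on $D$ to two Dirac masses is discontinuous.

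## 4 Smoothness along almost every ray

In Sections 4 and 5, the measures $\mu_A,\mu_B$ have densities $\theta_A,\theta_B\le\Lambda$. Let $\Omega_A,\Omega_B$ be open subsets of the interior of $D$ on which $\theta_A,\theta_B$, respectively, are $C^\infty$ and positive.

For a twice differentiable function $h$, write
$$T_h=\mathrm{id}+\nabla h,\qquad J_t=\det(I+tD^2h),\qquad z_t=a(t)\Big(h+\frac t2|\nabla h|^2\Big),$$
$$m^-[h]=\theta_A-\int_0^1(z_t)_-J_t\,dt,\qquad m^+[h]=\theta_B(T_h)J_1-\int_0^1(z_t)_+J_t\,dt .$$
These express the surviving mass as computed from either end of a ray. Equation (1.1) reads $F[f]=0$, where $F=m^+-m^-$.

For $x\in\Omega_A$ and $T_h(x)\in\Omega_B$, the operator $F$ is a smooth function of $x$ and the 2-jet of $h$. If $I+D^2h>0$, integration by parts gives
$$\frac{\partial F}{\partial(D^2h)}=\int_0^1\Big(\theta_B(T_h)J_1-\int_t^1z_sJ_s\,ds\Big)(I+tD^2h)^{-2}\,dt .$$
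So $F$ is elliptic wherever $I+D^2h>0$ and $m^+[h]>0$.

For a quadratic polynomial $h$ with $I+D^2h>0$, define the quadratic polynomial $\hat h$ by
$$\hat h(y)=\min_{x\in\mathbb R^d}\big(h(x)+\tfrac12|x-y|^2\big).$$
Thus $\hat h\circ T_h=h+\frac12|\nabla h|^2$. Time reversal replaces $h$ by $-\hat h$, and $m^\mp$ by $m^\pm/J_1$.

**Definition 4.1.** A free ray $(x_0,y_0)\in\Omega_A\times\Omega_B$ is *regular* if $f$ is smooth near $x_0$ and, for all $x$ near $x_0$,
$$(x,T_f(x))\in\Gamma,\qquad I+D^2f>0,\qquad m^-[f]=m^+[f]>0 .$$

Near a regular ray, $T=T_f$ is a diffeomorphism and $g$ is smooth. By Proposition 2.2 and non-branching, the density $\theta$ of the geodesic satisfies
$$\theta(t,x+t\nabla f(x))\,J_t=\theta_A(x)+\int_0^tz_sJ_s\,ds\ \ge\ m^-[f](x)>0 . \tag{4.1}$$

A priori, we do not know that the rays fill any open set. We therefore work with the pair $(f,g)$, each member of which satisfies only a one-sided inequality.

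**Lemma 4.2 (Comparison).** Let $B$ be an open ball with $\bar B\subset\operatorname{int}D\setminus K_A$. Let $h$ be a quadratic polynomial with $f\le h$ on $\partial B$, and let $E$ be the open set $\{x\in B:f>h\}$.

(a) If $U_t(\xi)$ has a minimizer in $E$, then $I+tD^2h\ge0$. Moreover, there is $x\in E$ with $\xi=x+t\nabla h(x)$ and $\sigma_t^-(\xi)\le(z_t(x))_-$.

(b) Suppose $I+D^2h>0$, and let $E'=\{x\in B:T_hx\in D,\ g(T_hx)>\hat h(T_hx)\}$. Then $E'\subset E$ and
$$\int_Em^-[h]\le\int_{E'}m^+[h].$$

*Proof.* (a) The hypothesis implies
$$\min_{\bar B}\Big(h+\frac{|\cdot-\xi|^2}{2t}\Big)<U_t(\xi). \tag{4.2}$$
At a point $x$ where this minimum is attained, $h(x)<f(x)$. Hence $x\in E$. The assertions follow from (4.2) and the conditions for an interior minimum.

(b) Admissibility gives $E'\subset E$. Part (a) and (2.3) give $\pi_A(E)\ge\int_Em^-[h]$.

Suppose $g(y)>h(x)+\frac12|x-y|^2$ for some $x\in B$. Since $g\le U_1$, inequality (4.2) holds with $t=1$ and $\xi=y$. The preceding argument then shows that $y\in T_h(E')$. This applies to every ray starting in $E$, so $\pi_A(E)\le\pi_B(T_hE')$.

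Now let $x\in E'$ and $\xi=x+t\nabla h(x)$. Testing $V_t(\xi)$ with $T_hx$ gives $V_t(\xi)>h(x)+\frac t2|\nabla h(x)|^2$. Every maximizer $y$ therefore satisfies
$$g(y)>h(x)+\frac{|\xi-x|^2}{2t}+\frac{|y-\xi|^2}{2(1-t)}\ge h(x)+\frac12|x-y|^2,$$
and so lies in $T_h(E')$. Consequently $S_B(T_hE')\ge\int_{E'}\int_0^1(z_t)_+J_t$. By (2.3), $\pi_B(T_hE')\le\int_{E'}m^+[h]$. ∎

We say that $q$ *touches $u$ from above* at $x$ if $q\ge u$ near $x$, with equality at $x$. The next lemma is a form of the Alexandrov–Bakelman–Pucci estimate with sliding paraboloids [4, 20]. We need its constant to be close to $1$.

**Lemma 4.3.** Let $O$ be bounded and open, let $u:O\to[-1,1]$ be upper semicontinuous, and let $b\ge1$ and $c\ge0$. Suppose $\Delta q\ge-c$ whenever a quadratic polynomial $q$ touches $u$ from above at a point where $|\nabla q|\le2b$ and $\|D^2q\|\le db+c$. Then the points that maximize $u-\frac b2|\cdot-\xi|^2$ over $O$ for some $\xi\in O$ form a set of measure at least
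$$\Big(1+\frac c{bd}\Big)^{-d}\big|\{\xi\in O:\operatorname{dist}(\xi,\partial O)>2b^{-1/2}\}\big| .$$

*Proof.* Let $W(\xi)=\sup_{x\in O}(x\cdot\xi-\frac12|x|^2+u(x)/b)$. For $\xi$ in the displayed set, the supremum is attained within distance $2b^{-1/2}$ of $\xi$.

Suppose $W$ has Hessian $H$ at $\xi$. By Legendre duality, for each $\varepsilon>0$ a polynomial with Hessian $b(I-(H+\varepsilon I)^{-1})$ touches $u$ from above at $\nabla W(\xi)$. This Hessian has trace at least $-c$. Otherwise, raising all eigenvalues below $-(db+c)$ to that value would contradict the hypothesis.

Hence $H>0$ and $\operatorname{tr}H^{-1}\le d+c/b$. The arithmetic–geometric mean inequality gives $\det H\ge(1+c/(bd))^{-d}$. Since $\nabla W$ is injective on the points where $H>0$, the area formula concludes the proof. ∎

Let $f^*$ denote the upper semicontinuous envelope of $f$, and $g_*$ the lower semicontinuous envelope of $g$. We measure flatness by
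$$\omega(P,x,r)=r^{-2}\sup_{\bar B_r(x)}\max\big\{|f-P|,\ |g-\hat P|\circ T_P\big\}.$$
A free ray $(x_0,y_0)\in\Omega_A\times\Omega_B$ is *flat* if some quadratic polynomial $P$ satisfies
$$I+D^2P>0,\quad T_P(x_0)=y_0,\quad m^-[P](x_0)=m^+[P](x_0)>0,\quad\liminf_{r\to0}\omega(P,x_0,r)=0 .$$

**Proposition 4.4.** We have $f=f^*$ almost everywhere in $\Omega_A\setminus K_A$, and $g=g_*$ almost everywhere in $\Omega_B\setminus K_B$. Moreover, $\pi$-almost every free ray in $\Omega_A\times\Omega_B$ is flat.

*Proof.* We work in a ball compactly contained in $\Omega_A\setminus K_A$, on which $\theta_A\ge c_0>0$.

*Step 1: $\Delta f^*\ge-C$ in the viscosity sense.* Let a quadratic polynomial $q$ touch $f^*$ from above at $x_0$. Apply Lemma 4.2(a) on a small ball to $h=q+\frac12|\cdot-x_0|^2-\varepsilon$. The set $E$ is open and nonempty, and it shrinks to $x_0$ as $\varepsilon\to0$. The contribution of time $t$ to $S_A(E)$ is at most
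$$Z\,(1+t\Delta h/d)_+^d\,|E|. \tag{4.3}$$
If $\Delta h<-d$, no ray starts in $E$. In that case $c_0|E|\le S_A(E)\le Z|E|/|\Delta h|$. This bounds $\Delta q$ from below.

*Step 2: $f=f^*$ almost everywhere.* In the same situation, choose $t_0>0$, independent of $\varepsilon$, so that the integral of (4.3) over $(0,t_0)$ is less than $c_0|E|$. By (2.3), some $x_\varepsilon\in E$ is a minimizer for some $U_t(\xi)$ with $t\ge t_0$. Hence
$$f(x_0)\ge f(x_\varepsilon)-\frac\ell{t_0}|x_\varepsilon-x_0|>h(x_\varepsilon)-\frac\ell{t_0}|x_\varepsilon-x_0| .$$
Letting $\varepsilon\to0$ gives $f(x_0)=f^*(x_0)$. By Step 1 and Lemma 4.3, applied to $f^*/\Theta$ with $b\to\infty$, almost every point is such a touching point.

*Step 3: second-order expansions.* The function $V_0$ is semiconvex. We have $f\ge V_0$, with equality on the set $\Gamma_A$ of initial points of rays. Almost every $x_0\in\Gamma_A$ in our ball is a density point of $\Gamma_A$, a touching point as above, and a point where $V_0$ has a second-order Taylor polynomial $P$.

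At such a point, the functions $u_r(\xi)=r^{-2}(f^*-P)(x_0+r\xi)$ are locally uniformly bounded and tend to $0$ in measure. They satisfy $\Delta u_r\ge-C$. The mean value inequality on balls of radius $\eta$ gives
$$\limsup_{r\to0}\ \sup_{B_1}u_r\le C\eta^2$$
for every $\eta>0$. Together with $f\ge V_0$, this shows $f=P+o(|x-x_0|^2)$.

By time reversal and absolute continuity of the marginals of $\pi$, for $\pi$-almost every ray under consideration $g$ also has an expansion $\tilde P$ at $y_0$. The first-order expansions of the subdifferentials show that rays with $x\to x_0$ satisfy
$$y=T_P(x)+o(|x-x_0|),\qquad x=T_{-\tilde P}(y)+o(|y-y_0|).$$
Since $x_0$ is a density point of $\Gamma_A$, we obtain $(I-D^2\tilde P)(I+D^2P)=I$. Thus $I+D^2P>0$ and $\tilde P=\hat P$. In particular, $\omega(P,x_0,r)\to0$.

*Step 4: the equation.* Apply the area formula to $x\mapsto x+t\nabla V_0(x)$ on $\Gamma_A$. By non-branching, the density of $S_A$ is at least $\int_0^1(z_t)_-J_t\,dt$ almost everywhere on $\Gamma_A$. Hence
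$$m^-[P](x_0)\ge\frac{d\pi_A}{d\mathscr L}(x_0)>0$$
for $\pi$-almost every ray. Likewise $m^+[P](x_0)>0$.

Apply Lemma 4.2(b) to $P+\eta|\cdot-x_0|^2-\varepsilon$. Letting first $\varepsilon$ and then $\eta$ tend to $0$ gives $m^-[P](x_0)\le m^+[P](x_0)$. Time reversal gives the opposite inequality. ∎

The next proof follows the improvement-of-flatness scheme of Savin [20]. Here compactness has to be established for a pair of functions, and it comes from the mass balance in Lemma 4.2.

**Proposition 4.5.** Every flat ray is regular.

*Proof.* Let $P$ be the polynomial of a flat ray $(x_0,y_0)$. Choose a compact neighborhood $\mathcal K$ of $(x_0,P)$ in the space of points and quadratic polynomials such that every $(x,Q)\in\mathcal K$ satisfies
$$x\in\Omega_A\setminus K_A,\quad T_Q(x)\in\Omega_B\setminus K_B,\quad I+D^2Q>0,\quad m^\pm[Q](x)>0 .$$

*Claim.* There are $\varepsilon_0,C>0$ and $\varrho\in(0,1/4)$ with the following property. Suppose $(x,Q)\in\mathcal K$, $F[Q](x)=0$, and
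$$\max\{\omega(Q,x,r),\sqrt r\}\le\varepsilon\le\varepsilon_0 .$$
Then there is a quadratic polynomial $Q'$ with
$$F[Q'](x)=0,\qquad\sup_{B_r(x)}|Q'-Q|\le C\varepsilon r^2,\qquad\omega(Q',x,\varrho r)\le\sqrt\varrho\,\varepsilon .$$

The constants $\varrho$ and $C$ are chosen in Step 4 and depend only on the ellipticity of $F$ on $\mathcal K$. Suppose the claim fails for $(x_k,Q_k,r_k,\varepsilon_k)$ with $\varepsilon_k\to0$. We may assume that $(x_k,Q_k)$ converges. Let $L$ be the constant-coefficient elliptic operator given by $\partial F/\partial(D^2h)$ at the limit. On $\bar B_1$, put
$$f_k(\xi)=\frac{(f-Q_k)(x_k+r_k\xi)}{\varepsilon_kr_k^2},\qquad g_k(\xi)=\frac{(g-\hat Q_k)(T_{Q_k}(x_k+r_k\xi))}{\varepsilon_kr_k^2}.$$
Flatness and admissibility give $-1\le g_k\le f_k\le1$.

For a quadratic polynomial $q$, let $h=Q_k+\varepsilon_kr_k^2\,q((\cdot-x_k)/r_k)$. Since $r_k\le\varepsilon_k^2$,
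$$\begin{aligned}F[h](x_k+r_k\xi)&=\varepsilon_k\big(Lq+o(1)\big),\\ (\hat h-\hat Q_k)(T_{Q_k}(x_k+r_k\xi))&=\varepsilon_kr_k^2\big(q(\xi)+O(\varepsilon_k)\big).\end{aligned} \tag{4.4}$$
In the variable $\xi$, the affine map $T_{Q_k}^{-1}\circ T_h$ is $\mathrm{id}+O(\varepsilon_k)$. Also, $m^-[h]$ and $m^+[h]$ converge to the same positive constant. All of this is uniform for $|\xi|\le2$ and for $q$ in bounded sets.

*Step 1: differential inequalities.* Let $q$ touch $f_k^*$ from above at $\xi_0\in B_1$. Apply Lemma 4.2(b) on a small ball to the function $h$ associated with $q+\eta|\xi-\xi_0|^2-\eta'$, where $0<\eta'\ll\eta$. Since $m^+[h]>0$, we get $\int_EF[h]\ge0$ with $|E|>0$. Letting $\eta\to0$ gives
$$Lq\ge-o(1).$$
By time reversal, $Lq\le o(1)$ whenever $q$ touches $(g_k)_*$ from below. Both errors are uniform for bounded $q$.

*Step 2: $f_k-g_k\to0$ in $L^1(B_1)$.* Fix $b>2$, and let $q=1+b(|\xi|^2-1)$. Apply Lemma 4.2(b) on $B_{r_k}(x_k)$ to the function associated with $q+c$, for $0\le c\le b$. This gives $|E|\le(1+o(1))|E'|$. By (4.4), the following holds for subsets of $B_1$, uniformly in $c$:
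$$|\{f_k>q+c\}|\le|\{g_k>q+c-o(1)\}|+o(1).$$
Integrating in $c$ yields $\int(f_k-q)_+\le\int(g_k-q)_++o(1)$. Now $g_k\le f_k$, and $q\le-1$ where $|\xi|^2\le1-2/b$. So $f_k-g_k\to0$ in $L^1$ of that ball. Let $b\to\infty$.

*Step 3: uniform convergence.* Pass to a subsequence for which $\sup_{B'}f_k$ and $\inf_{B'}g_k$ converge for every ball $B'$ in a countable base of $B_1$. Define
$$\bar f(\xi)=\inf_{B'\ni\xi}\lim_k\sup_{B'}f_k,\qquad\bar g(\xi)=\sup_{B'\ni\xi}\lim_k\inf_{B'}g_k .$$
These are the half-relaxed limits. By Step 1, $L\bar f\ge0\ge L\bar g$ in the viscosity sense.

Choose linear coordinates in which $L=\Delta$, and fix a large $b$. By Step 2 there are $\eta_k\to0$ with $|\{f_k-g_k>\eta_k\}|\to0$. Let $G_k$ be the set of points at which

- $f_k=f_k^*$, $g_k=(g_k)_*$ and $f_k-g_k\le\eta_k$;
- both $f_k^*$ and $-(g_k)_*$ have a contact as in Lemma 4.3.

By Step 1, Lemma 4.3 and Proposition 4.4, the complement of $G_k$ has measure at most $Cb^{-1/2}+o(1)$. If $B'$ meets $G_k$, the two touching paraboloids give
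$$\sup_{B'}f_k-\inf_{B'}g_k\le\eta_k+Cb\operatorname{diam}B' .$$
Hence $\bar f=\bar g$ at every point that lies in infinitely many $G_k$. Letting $b\to\infty$ shows that $\bar f=\bar g$ almost everywhere.

The nonnegative subharmonic function $\bar f-\bar g$ therefore vanishes identically. Thus $f_k$ and $g_k$ converge locally uniformly to a function $u$ with $Lu=0$ and $|u|\le1$.

*Step 4: improvement.* Let $q$ be the second-order Taylor polynomial of $u$ at $0$. Its coefficients are bounded, $Lq=0$, and $|u-q|\le C_1|\xi|^3$ on $B_{1/2}$. Choose $\varrho$ with $8C_1\varrho^3\le\frac12\varrho^{5/2}$.

By (4.4) and the intermediate value theorem, there are $c_k\to0$ such that the polynomial $Q_k'$ associated with $q+c_k|\xi|^2$ satisfies $F[Q_k'](x_k)=0$. By Step 3 and (4.4), it has the other two required properties for large $k$. This contradiction proves the claim.

*Step 5: iteration.* Choose $r$ such that both $r$ and $\omega(P,x_0,r)$ are small. For $x\in B_{r/4}(x_0)$, ellipticity provides $Q=P+O(r)|\cdot-x|^2$ with $F[Q](x)=0$. It satisfies
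$$\omega(Q,x,r/4)\le16\,\omega(P,x_0,r)+O(r).$$
We can now iterate the claim. The changes of the coefficients are bounded by a small geometric series, so the iterates remain in $\mathcal K$.

They converge to a polynomial $P_x$ with $F[P_x](x)=0$ and $|f-P_x|\le C|\cdot-x|^{5/2}$, uniformly in $x$. Therefore $f\in C^{2,1/2}$ near $x_0$, with $I+D^2f>0$ and $m^-[f]=m^+[f]>0$. The flatness bounds for $g$ and its upper semicontinuity give
$$g(T_fx)\ge f(x)+\tfrac12|\nabla f(x)|^2 .$$
Thus $(x,T_fx)\in\Gamma$. Finally, $f$ is a $C^{2,1/2}$ solution of a smooth elliptic equation, so it is smooth by Schauder theory [6]. ∎

**Theorem 4.6 (Partial smoothness).** Let $\theta_A,\theta_B$ be bounded. Suppose they are smooth and positive on open sets $\Omega_A,\Omega_B\subset\operatorname{int}D$ with $\mu_A(D\setminus\Omega_A)=\mu_B(D\setminus\Omega_B)=0$. For every geodesic of either model, there are open sets $O_A\subset\Omega_A$ and $O_B\subset\Omega_B$ such that:

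(i) The potential $f$ is a smooth solution of (1.1) on $O_A$, and $T=\mathrm{id}+\nabla f:O_A\to O_B$ is a smooth diffeomorphism.

(ii) The graph of $T|_{O_A}$ contains $\pi$-almost every ray with $x\ne y$. In the $L^2(L^2)$ model, it contains $\pi$-almost every ray.

*Proof.* Let $O_A$ and $O_B$ be the sets of initial and final points of regular rays. They are open, and $T$ is a local diffeomorphism of $O_A$ onto $O_B$. It is injective because $x=y-\nabla g(y)$ on regular rays.

By Propositions 4.4 and 4.5, $\pi$-almost every free ray is regular. Rays with $x\ne y$ are free by Theorem 3.2(ii). In the $L^2(L^2)$ model, all rays are free. ∎

## 5 Vacuum as the only obstruction to regularity

We say that there is *no vacuum near* a ray $(x_0,y_0)$ if, for some $c>0$, we have $\mu\ge c\,dt\,dx$ on a relative neighborhood $\mathcal N\subset[0,1]\times D$ of the segment $\{(t,e_t(x_0,y_0)):0\le t\le1\}$.

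**Proposition 5.1.** Suppose there is no vacuum near a free ray $(x_0,y_0)\in\Omega_A\times\Omega_B$. Then, for each $t\in[0,1]$, the map $e_t$ is bi-Lipschitz from a neighborhood of this ray in $\Gamma$ onto a neighborhood of $e_t(x_0,y_0)$. There $\phi_t$ is $C^{1,1}$, with gradient $y-x$. For some $c_1>0$, almost everywhere near $x_0$,
$$I+D^2f\ge c_1I,\qquad m^-[f]=m^+[f]\ge c_1 .$$

*Proof.* Let $E$ be a compact subset of a small ball $B$ around $\xi_0=e_{1/2}(x_0,y_0)$. For $t\ge1/2$, let $n(t)$ be the mass of particles that start at time $0$, lie in $E$ at time $1/2$, and still exist at time $t$.

Let $E_t$ be the set of $\xi\in D$ such that $U_t(\xi)$ has a minimizer $x$ with $x+(\xi-x)/(2t)\in E$. Since $x_0$ is the only minimizer for $U_{1/2}(\xi_0)$, all these minimizers are close to $x_0$. Thus they avoid $K_A$, and $\{t\}\times E_t\subset\mathcal N$.

A particle in $E_t\cap\{U_t<0\}$ at time $t<1$ started at time $0$. Almost every such particle lives beyond time $t$, so by non-branching it is counted in $n(t)$. Therefore
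$$-n'(t)=\int_{E_t}\sigma_t^-\le\frac Zc\,\mu_t(E_t\cap\{U_t<0\})\le\frac Zc\,n(t).$$
With $\pi_{1/2}=(e_{1/2})_\#\pi$, we obtain $\pi_{1/2}(E)=n(1)\ge e^{-Z/c}n(1/2)$.

The time-reversed estimate also holds, and every particle exists at time $0$ or at time $1$. Adding the two estimates gives
$$\pi_{1/2}\ge c'\mathscr L\quad\text{on }B,\qquad c'=\tfrac c2e^{-Z/c}.$$

Thus every $\xi\in B$ is the midpoint of a ray $(x(\xi),y(\xi))$. By monotonicity of $\Gamma$, both maps are Lipschitz and monotone. Since $x=\nabla(\frac12|\xi|^2-\frac12U_{1/2})$, the matrix $H=Dx$ is symmetric. Also $Dy=2I-H$ and $0\le H\le2I$.

The inequality $c'|E|\le\mu_A(x(E))\le\Lambda\int_E\det H$ and its analogue for $y$ imply
$$c''I\le H\le(2-c'')I$$
for some $c''>0$. This proves the bi-Lipschitz assertion.

On these neighborhoods, $\phi_t$ agrees with the semiconvex function $V_t$ if $t<1$, and with the semiconcave function $U_1$ if $t=1$. The Lipschitz field $y-x$ selects a subgradient or supergradient, so it is the gradient.

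Changing variables in (2.3) now shows that both $m^-[f]$ and $m^+[f]$ equal the density of $\pi_A$. This density is at least $c'J_{1/2}\ge2^{-d}c'$. ∎

To pass from bounded to continuous second derivatives, we need a Liouville theorem for sums of convex and concave operators. Collins [9] proved one for smooth solutions, building on Caffarelli and Yuan [7], and the subsolution computation (5.1) is due to him. Our blow-up limits are only $C^{1,1}$, so we use two further results. Let $G$ be a smooth uniformly elliptic operator on symmetric matrices whose derivatives are bounded.

- *Small perturbations* [20]. There are $\varepsilon_1,C>0$ such that the following holds. If a viscosity solution $\psi$ of $G(D^2\psi)=0$ differs from a quadratic solution by at most $\varepsilon_1r^2$ in $B_r$, then it is smooth in $B_{r/2}$, and $|D^3\psi|\le C/r$ there.
- *Unique continuation* [1]. A viscosity solution on a connected open set that agrees with a quadratic solution on a nonempty open subset agrees with it everywhere.

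**Lemma 5.2.** Let $\mathcal C$ be a compact convex set of symmetric matrices. Let $G_1,G_2$ be smooth near $\mathcal C$, and suppose that there
$$DG_1>0,\qquad DG_2>0,\qquad D^2G_1\ge0\ge D^2G_2,\qquad D^2G_1-D^2G_2>0 .$$
Then $G_1+G_2$ extends from a neighborhood of $\mathcal C$ to an operator $G$ as above. Every $C^{1,1}$ viscosity solution of $G(D^2\psi)=0$ on $\mathbb R^d$ with $D^2\psi\in\mathcal C$ almost everywhere is a quadratic polynomial.

*Proof.* Take a slightly larger compact convex set. Extend $G_1$ by the supremum, and $G_2$ by the infimum, of their tangent planes over this set. The sum is uniformly elliptic. Mollify it and glue the result to $G_1+G_2$ with a cutoff. For a small mollification radius, this gives $G$.

Let $w=G_1(D^2\psi)=-G_2(D^2\psi)$. Where $\psi$ is smooth, differentiate both expressions twice. Contract the first with $DG_2$ and the second with $DG_1$, and add. The fourth derivatives cancel, leaving
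$$G^{ij}w_{ij}=G_2^{ij}\,D^2G_1(D^2\psi_i,D^2\psi_j)-G_1^{ij}\,D^2G_2(D^2\psi_i,D^2\psi_j)\ge c|D^3\psi|^2 . \tag{5.1}$$

Let $e(x,r)$ be $r^{-2}$ times the uniform distance on $B_r(x)$ from $\psi$ to the quadratic solutions. For almost every $x$, it tends to $0$ as $r\to0$. Suppose $\psi$ is not quadratic. The small perturbation theorem then shows that, for each $x$, we have $e(x,r)>\varepsilon_1$ for all large $r$.

We can therefore choose $x_k$ and $r_k$ with
$$w(x_k)\to\operatorname{ess\,sup}w,\qquad e(x_k,r_k)\le\varepsilon_1<e(x_k,2r_k).$$
After subtracting affine functions, a subsequence of $r_k^{-2}\psi(x_k+r_k\,\cdot)$ converges to an entire solution $\psi_\infty$. It is not quadratic, because its value of $e(0,2)$ is at least $\varepsilon_1$.

In $B_{1/2}$ the convergence is in $C^2$, the limit is smooth, and $G_1(D^2\psi_\infty)$ attains its maximum at $0$. By (5.1) and the strong maximum principle, $D^3\psi_\infty=0$ in $B_{1/2}$. Unique continuation makes $\psi_\infty$ quadratic on $\mathbb R^d$, a contradiction. ∎

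**Theorem 5.3 (Vacuum criterion).** Let $\theta_A,\theta_B$ be bounded, and smooth and positive on open sets $\Omega_A,\Omega_B\subset\operatorname{int}D$.

(i) In either model, a free ray in $\Omega_A\times\Omega_B$ is regular if and only if there is no vacuum near it. In particular, this applies to every ray in $\Omega_A\times\Omega_B$ with $x\ne y$.

(ii) In the $L^2(L^2)$ model, suppose $\Omega_A=\Omega_B=\operatorname{int}D$ and $\mu\ge c\,dt\,dx$ on $[0,1]\times D$ for some $c>0$. Then $T$ is a smooth diffeomorphism of $\operatorname{int}D$, and the geodesic has a smooth density on $[0,1]\times\operatorname{int}D$.

*Proof.* (i) By (4.1), there is no vacuum near a regular ray. For the converse, we show that the ray $(x_0,y_0)$ is flat.

The source along the ray is $z_t=a(t)(f(x_0)+\frac t2|y_0-x_0|^2)$. Choose $\tau\in[0,1]$ such that $z_t\le0$ for $t<\tau$ and $z_t\ge0$ for $t>\tau$. Set $\psi=\phi_\tau$ near $\xi_\tau=e_\tau(x_0,y_0)$.

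By Proposition 5.1, $\psi$ is $C^{1,1}$. At corresponding points, $D^2\psi=D^2f(I+\tau D^2f)^{-1}$. Thus $J_t/J_\tau=j_t(D^2\psi)$, where $j_t(N)=\det(I+(t-\tau)N)$. Define
$$\Phi^-=\theta_A(x_0)j_0-\int_0^\tau|z_t|j_t\,dt,\qquad\Phi^+=\theta_B(y_0)j_1-\int_\tau^1z_tj_t\,dt .$$
Then $m^\pm[f]/J_\tau=\Phi^\pm(D^2\psi)+O(|\xi-\xi_\tau|)$. By Proposition 5.1, near $\xi_\tau$ the Hessian of $\psi$ lies almost everywhere in a compact subset of
$$\mathcal O=\{N:\ I-\tau N>0,\ \ I+(1-\tau)N>0,\ \ \Phi^\pm(N)>0\}.$$
With $G_1=-\log\Phi^-$ and $G_2=\log\Phi^+$, we obtain
$$(G_1+G_2)(D^2\psi)=O(|\xi-\xi_\tau|)\quad\text{almost everywhere}. \tag{5.2}$$

We check the hypotheses of Lemma 5.2. For $\tau\le t\le1$, we have $\log(j_t/j_1)=\operatorname{tr}\chi(N)$, where
$$\chi(s)=\log\frac{1+(t-\tau)s}{1+(1-\tau)s}.$$
This function is nonincreasing, and
$$\chi''(s)=\Big(\frac{1-\tau}{1+(1-\tau)s}\Big)^2-\Big(\frac{t-\tau}{1+(t-\tau)s}\Big)^2\ge0 .$$
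Hence $j_t/j_1$ is convex and nonincreasing in $N$. It follows that $\Phi^+/j_1$ is concave and nondecreasing.

Therefore $G_2=\log j_1+\log(\Phi^+/j_1)$ is concave and nondecreasing on a convex domain. If $\tau<1$, the first summand gives $DG_2>0$ and $D^2G_2<0$. Replacing $N$ by $-N$ shows in the same way that $G_1$ is convex and nondecreasing on a convex domain, with $DG_1>0$ and $D^2G_1>0$ if $\tau>0$.

In particular, $\mathcal O$ is convex, so the Hessians lie in a compact convex set $\mathcal C\subset\mathcal O$. If $\tau\in\{0,1\}$, one of the two operators is constant. We then add a small multiple of the trace to it and subtract the same from the other. In all cases, Lemma 5.2 applies.

After subtracting affine functions, $r^{-2}\psi(\xi_\tau+r\,\cdot)$ converges in $C^1_{\rm loc}$ along a sequence $r\to0$. For $C^{1,1}$ functions, elliptic inequalities that hold almost everywhere also hold in the viscosity sense [16]. By (5.2), the limit is an entire solution with Hessian in $\mathcal C$. By Lemma 5.2, its Hessian is a constant $N_0$, and $\Phi^-(N_0)=\Phi^+(N_0)>0$.

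Let $P$ have the value and gradient of $f$ at $x_0$, and Hessian $N_0(I-\tau N_0)^{-1}$. Then $I+D^2P>0$ and $m^-[P](x_0)=m^+[P](x_0)>0$. The nearby rays are given by
$$x=\xi-\tau\nabla\psi(\xi),\qquad y=\xi+(1-\tau)\nabla\psi(\xi),\qquad\nabla f(x)=\nabla g(y)=\nabla\psi(\xi).$$
So the $C^1$ convergence gives $\omega(P,x_0,r)\to0$ along the sequence. The ray is flat, and hence regular by Proposition 4.5.

(ii) The estimates in the proof of Proposition 5.1 now hold for every compact $E\subset D$. Thus every $\xi\in D$ is the midpoint of a ray. Each map $\xi\mapsto e_t(x(\xi),y(\xi))$ is continuous on $D$, and injective and open on its interior. By convexity of $D$, it sends $\partial D$ into $\partial D$.

The image of $\operatorname{int}D$ is therefore open and relatively closed in $\operatorname{int}D$, and so equals it. By (i), all rays with interior midpoint are regular. The assertions follow from Definition 4.1 and (4.1). ∎

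## 6 Examples and sharpness

We construct geodesics with a prescribed backward map. Assume $0\in\operatorname{int}D$, and define
$$\Psi_k(H)=\det H+k\int_0^1\det\big(tI+(1-t)H\big)\,dt .$$

**Proposition 6.1.** Let $W$ be a convex $C^{1,1}$ function on $\mathbb R^d$ that equals $\frac12|y|^2$ outside a ball. Put $W_R=R^2W(\cdot/R)$. Let $k>0$, with $k<\beta$ in the $L^2(H)$ model. For all small $R$, there is a density
$$\theta_B=\Psi_k(D^2W_R)+O(R^2)$$
such that every geodesic from $\theta_A=1$ to $\theta_B$ has $\pi_A=\mu_A$, and its plan $\pi$ is concentrated on $\{x=\nabla W_R(y)\}$. The potentials can be chosen positive. If $W$ is smooth, so is $\theta_B$.

*Proof.* For a constant $K>0$, set
$$g=K+\tfrac12|y|^2-W_R,\qquad f=K-\tfrac12|x|^2+W_R^*,$$
where $W_R^*$ is the Legendre transform. For small $R$, the map $\nabla W_R$ sends $D$ onto $D$. The rays are the pairs $(\nabla W_R(y),y)$, and their segments cover $[0,1]\times D$. Also $\phi=K+O(R^2)>0$.

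In the $L^2(L^2)$ model, take $K=k/\delta$ and $\Theta$ large. In the $L^2(H)$ model, take
$$K=\frac{k^3|D|}{2\beta^2\delta},\qquad\lambda(t)^3=\frac\beta{2\delta}\int_D\phi_t^2,\qquad a=\frac\beta\lambda,\qquad\Theta=\inf\lambda .$$
In both cases $a\phi=k+O(R^2)$. In the second case, $k<\beta$ gives $g<\Theta$ and $\mathcal R[a\phi_t\mathscr L]=\delta\lambda(t)$. So the pair is admissible.

Define
$$\theta_B(y)=\det D^2W_R+\int_0^1a(t)\,\phi_t\big(ty+(1-t)\nabla W_R\big)\det\big(tI+(1-t)D^2W_R\big)\,dt .$$
By the area formula, (2.3) holds with $\pi=(\nabla W_R,\mathrm{id})_\#(\det D^2W_R\,\mathscr L)$ and $S_A=\eta_A=\eta_B=0$. By Steps 3 and 4 of Proposition 2.2, the associated path minimizes $\mathcal A$, with value $\mathcal J(f,g)$.

In the $L^2(H)$ model, every path satisfies $\frac12\mathcal E_\delta\ge\mathcal A-\frac\delta2\int_0^1\lambda^2$, with equality for our path. Thus, in both models, our path is a geodesic and every geodesic has $\mathcal A=\mathcal J(f,g)$. The equality case in Step 4 gives the assertion. ∎

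**Remark 6.2.** These densities are bounded above and away from zero, and $\nabla W$ need not be $C^1$. After time reversal, this shows that Lipschitz continuity in Theorem 3.2(i) cannot be improved to $C^1$ regularity.

**Theorem 6.3 (Tearing for smooth, almost constant data).** Let $d\ge2$ and $\delta,\beta,\varepsilon>0$. In either model there is $\theta_B\in C^\infty(D)$ with $|\theta_B-1|\le\varepsilon$ and the following property. Every geodesic from $\theta_A=1$ to $\theta_B$ transports all of $\mu_A$, and its transport map jumps across a relatively open piece of a hyperplane in $\operatorname{int}D$.

*Proof.* Fix $0<k<\min\{\varepsilon/3,\beta\}$. For $s\in[0,1]$, the function $b\mapsto\Psi_k(\operatorname{diag}(s,b,\dots,b))$ has positive derivative on $[1,\infty)$ and is unbounded. Its value at $b=1$ is at most $1+k$. Hence there is a smooth function $b(s)\ge1$ such that
$$H(s)=\operatorname{diag}(s,b(s),\dots,b(s))$$
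satisfies $\Psi_k(H(s))=1+k$ and $H(1)=I$.

Take a small $s_0>0$. Let $\chi:\mathbb R\to[s_0,1]$ be smooth, equal to $s_0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $0<\eta\ll s_0$, put
$$\tilde W(y)=\tfrac12\,y\cdot H\big(\chi(\eta\log|y|)\big)\,y .$$
Then $D^2\tilde W=H(\chi)+O(\eta)$, so $\tilde W$ is convex. It equals $\frac12|y|^2$ outside $B_1$, and $\frac12y\cdot H(s_0)y$ on $B_\rho$, where $\rho=e^{-1/\eta}$.

Fix a smooth radial convex function $\Xi$ that is constant near $0$ and equals $\frac12|y|^2$ for $|y|\ge1/2$. Set
$$W=\tilde W+s_0\big(\rho^2\,\Xi(y/\rho)-\tfrac12|y|^2\big).$$
Since $H(s_0)\ge s_0I$, this smooth function is convex. Moreover, $\Psi_k(D^2W)=1+k+O(s_0)$. For small $s_0$ and $R$, Proposition 6.1 gives a smooth density with $|\theta_B-1|\le\varepsilon$ and transport map $T=\nabla W_R^*$.

Near the origin,
$$\nabla W_R(y_1,y')=\big(0,(b(s_0)-s_0)\,y'\big).$$
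Thus, for all small $x'$, the set $\partial W_R^*(0,x')$ contains a segment of fixed positive length in the first coordinate direction. The first component of $T$ jumps by at least this length across $\{x_1=0\}$. ∎

In this example, the two sides of the cut move apart, and the source fills the gap between them. The density in the gap tends to zero as $t\to0$, which is the vacuum required by Theorem 5.3. After normalization of the masses, classical optimal transport between the same densities has a smooth map in the interior of $D$ [5].
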